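# Identifying Best Interventions along a Chain of Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effects of $K$ soft interventions on a downstream target can be compared by importance sampling at any cut that separates the source from the target. At a later cut the interventions overlap more, but their distributions there have to be estimated. Sen, Shanmugam, Dimakis and Shakkottai asked which cut strikes the best balance. We answer this question for any chain of nested discrete cuts with unknown mechanisms, where the sample budget may decrease with depth. We give an explicit formula for the minimax simple regret, up to logarithmic factors, and a tuning-free algorithm that attains it. In general no single cut is optimal, and neither is any bounded number of cuts. The formula always holds with two budget levels. With more levels it holds if all but the largest are at most $T^2$, where $T$ is the number of observations of the target. We prove that the exponent $2$ cannot be increased.

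## 1 Introduction

Consider an advertising system with $K$ candidate scoring algorithms [3]. The scores determine which ads are shown, the ads influence clicks, and the clicks eventually influence revenue. Two algorithms may produce very different scores and still lead to similar ads and nearly identical clicks. Importance sampling on the scores then has a large variance, while importance sampling on the clicks has a small one. However, only the distributions of the scores are known.

Sen et al. [1] identify the best intervention by reweighting at the source. Lattimore et al. [2] reweight at the parents of the target, and assume that the distributions there are given. In their closing discussion, Sen et al. ask which intermediate cut best balances estimation error against the reduction in divergence.

Intermediate variables are often cheaper to observe than the target, so we allow a separate budget at each depth. Our question is: *given the sizes of the cuts, the overlap of the interventions at each of them, and the budgets, what is the smallest simple regret that any method can guarantee?*

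### 1.1 Main Contributions

**(The Minimax Trade-off)** Theorems 1 and 2 give matching upper and lower bounds. The lower bound holds even for a learner that may intervene at every cut.

**(No Best Cut)** For every $L$ there are problems with $L$ cuts whose minimax regret is $\tilde O(T^{-1/2})$, and becomes $\tilde\Omega(1)$ when any one cut is removed (Corollary 1). Here and below, tildes hide logarithmic factors.

**(Pooled Importance Sampling)** The optimal algorithm passes the importance weights through all the cuts in turn. It needs no divergences, alphabet sizes or clipping levels. It also does not need the marginals of the parents of the source, a requirement that [1] asked to remove.

**(A Threshold at $T^2$)** Our condition on the budgets is not an artifact of the proof. Just beyond it, denoising the weights and testing the resulting bias beats the formula by a polynomial factor (Theorem 3).

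### 1.2 Related Work

Bottou et al. [3] move the reweighting downstream when the relevant densities can be computed. For one cut with known distributions, see [1, 2, 5]. Liu et al. [4] study the limitations caused by unknown marginals. The closest bandit result is by Abouei et al. [6], who treat one cut with unknown distributions. They observe the reward in every round and prove optimality as the error probability tends to zero on a fixed instance.

Cheap intermediate outcomes are known as surrogates [7, 8]. The efficiency bounds in those works are asymptotic in a fixed model, and do not contain the alphabet-size terms that drive our formula. Zeng et al. [9] obtain such terms for confounder adjustment with a single budget. We know of no earlier finite-sample minimax rate for our problem, even with one cut.

Several tools are borrowed. Averaging weights over runs that meet in a state underlies marginalized and conditional importance sampling [10, 11] and marginal particle filters [12]. Our thinning step is a vector version of the resampling in [13]. Retiring half of the arms in each phase follows collaborative learning [14]. The lower bound uses paired states as in [17], and its forest argument is in the spirit of information percolation [18]. Theorem 3 uses the flattening idea of [19].

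## 2 Problem Setting

Arm $k\in[K]$ sets the mechanism of the source $V$ to a known conditional $\mathrm P_k(V\mid pa(V))$. Let $S_0=(pa(V),V)$, let $S_1,\dots,S_L$ be observed sets of variables (the *cuts*), and let $S_{L+1}=Y\in[0,1]$. The variables $S_0,\dots,S_L$ are discrete.

We assume that $S_0\to S_1\to\dots\to S_{L+1}$ is a Markov chain whose kernels $M_1,\dots,M_{L+1}$ do not depend on the arm. For example, take increasing prefixes of a topological order that contain $V$ but not $Y$. Then let $S_\ell$ be the nodes of the $\ell$-th prefix that have a child outside it. The kernels and the law of $pa(V)$ are unknown.

**Budgets:** The learner starts a *run* by choosing an arm, and sees $S_0$. It may then *advance* the run one cut at a time, seeing each value, or abandon it. Runs use independent randomness, and all decisions may be adaptive. At most $n_\ell$ runs may reach cut $\ell$, where
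$$n_0=n_1\ge n_2\ge\dots\ge n_{L+1}=T .$$
Let $q$ be the number of distinct budgets. The case $q=1$ is the usual fixed-budget protocol.

**Objective:** Let $\mu_k=\mathbb E_k[Y]$. The learner outputs an arm $\hat k$, and its simple regret is $\max_k\mu_k-\mathbb E\mu_{\hat k}$.

## 3 Our Main Results

### 3.1 Definitions

**Quantifying Overlap:** Write $P^\ell_k$ for the law of $S_\ell$ under arm $k$. The *spread* at cut $\ell$ is $\sum_s\max_kP_k^\ell(s)$. Its logarithm is known as maximal leakage [15]. The spread equals $1$ for identical laws and $K$ for disjoint ones. It never increases along the chain and never exceeds the alphabet size.

**Definition 1.** A *profile* consists of numbers $K\ge C_0\ge\dots\ge C_L\ge2$ and integers $d_\ell\ge C_\ell$ for $1\le\ell\le L$. A model has this profile if its spread at cut $\ell$ is at most $C_\ell$ and $S_\ell$ takes at most $d_\ell$ values. Let $r^*$ be the minimax simple regret over these models.

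**Definition 2.** For $\ell<j$ let $D_{\ell,j}=\min_{\ell<i\le j}\min(d_i,n_i)$. The *effective variance* is
$$\sigma^2=\max_{0\le\ell\le L}\sigma_\ell^2,\qquad \sigma_\ell^2=\frac{C_\ell}{n_{\ell+1}}\prod_{j=\ell+1}^{L}\max\Big\{1,\frac{D_{\ell,j}}{n_{j+1}}\Big\}.\tag{1}$$

The first factor is the sampling noise created just after cut $\ell$. This noise is amplified whenever the budget falls below the number of states through which it has passed.

### 3.2 Algorithm

For a set $\mathcal R$ of arms and $u\in\mathbb R^{\mathcal R}$, write $\bar u=\operatorname{avg}_k u_k$ and $|u|=(\operatorname{avg}_k u_k^2)^{1/2}$.

We use dependent rounding [16]. Given $p_i\in[0,1]$ whose sum is at most an integer $n$, it draws bits $B_i$ in linear time such that
$$\mathbb EB_i=p_i,\qquad \sum_iB_i\le n,\qquad \mathbb E\prod_{i\in I}B_i\le\prod_{i\in I}p_i\quad\text{for every set }I.\tag{2}$$

**Algorithm 1 (Sweep).** Input: arms $\mathcal R$, budgets $(n_\ell)$, and a number $x\ge1$.

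1. Start $n_1$ runs with independent uniform arms from $\mathcal R$. Give run $i$ the weight vector $a_i$ with
$$a_{ik}=\frac{\mathrm P_k(V\mid pa(V))}{n_1\operatorname{avg}_{k'\in\mathcal R}\mathrm P_{k'}(V\mid pa(V))},$$
evaluated on that run. Set $v_k=\sum_ia_{ik}^2$.
2. For $\ell=1,\dots,L$:
   - *Advance* all live runs to cut $\ell$.
   - *Pool:* replace each $a_i$ by the average weight of the live runs in the same state.
   - *Thin,* only if $n_{\ell+1}<n_\ell$: apply (2) with
   $$p_i=\min\Big\{1,\ \frac{n_{\ell+1}}2\Big(\frac{|a_i|}{\sum_{i'}|a_{i'}|}+\frac{\bar a_i}{\sum_{i'}\bar a_{i'}}\Big)\Big\}.$$
   Keep the runs with $B_i=1$, divide their weights by $p_i$, and add the new $\sum_ia_{ik}^2$ to $v_k$.
3. Observe $Y_i$ for all live runs. Put $\hat\mu_k=\sum_ia_{ik}Y_i$, $Z_k=\sum_ia_{ik}$ and $\rho_k=\min_{\lambda\in\{1,\dots,n_1\}}(\lambda v_k+x/\lambda)$.
4. Return for each $k$ the interval with endpoints $\max\{0,\hat\mu_k-\rho_k\}$ and $\min\{1,\hat\mu_k+\rho_k+1-Z_k\}$. An empty interval has width $0$.

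**Algorithm 2 (Successive Retirement).** Let $\Phi=\lfloor\log_2K\rfloor+1$, $x=\log(4Kn_1^2)$ and $\mathcal R=[K]$. If $T<\Phi$, output any arm. Otherwise:

1. While $\mathcal R\ne\emptyset$, run a sweep with budgets $\lfloor n_\ell/\Phi\rfloor$. Remove the $\lceil|\mathcal R|/2\rceil$ arms with the narrowest intervals, and record these intervals.
2. Output the arm with the largest recorded lower endpoint.

There are at most $\Phi$ sweeps, which use $O(K\sum_\ell n_\ell)$ arithmetic operations in total.

### 3.3 Theoretical Guarantees

Throughout, $c$ denotes a large universal constant.

**Theorem 1.** For every profile and all budgets, Algorithm 2 has simple regret at most
$$(c\log(Kn_1))^{3q/2}\,\sigma .$$

**Theorem 2.** Suppose that every budget either equals $n_1$ or is at most $T^2$. (This is automatic if $q\le2$.) Then for every profile,
$$r^*\ge(c\log(Kn_1))^{-3q/2}\min\{1,\sigma\}.$$
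This remains true if the learner may draw $n_j$ samples from each kernel $M_j$ at states of its choice.

Neither logarithmic factor depends on the number of cuts.

**Comparison with [1] and [2]:** Suppose the cuts can be observed on $m$ runs and the target on $T$ of them. Let $D_\ell=\min_{j>\ell}d_j$, with $D_L=\infty$. Then (1) becomes
$$\sigma^2=\max\Big\{\frac{C_0}{m},\ \frac1T\max_{0\le\ell\le L}C_\ell\min\Big(1,\frac{D_\ell}{m}\Big)\Big\}.\tag{3}$$
At $m=T$ this is $C_0/T$, so reweighting at the source, as in [1], is minimax optimal. As $m\to\infty$ it tends to $C_L/T$, which corresponds to the known distributions of [2]. Formula (3) gives the whole trade-off in between.

**Corollary 1.** Fix $L\ge1$. For each $T$ there are a budget $m$ and a profile with $L$ cuts such that $r^*=\tilde O(T^{-1/2})$, whereas $r^*=\tilde\Omega(1)$ once any nonempty set of these cuts is deleted. A deleted cut is neither observed nor constrained.

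**Theorem 3.** Fix $\gamma\in(0,1]$. There are profiles and budgets with $L=2$, $n_2=\lceil T^{2+\gamma}\rceil$ and $K,n_1$ polynomial in $T$, such that $\sigma\ge1$ but $r^*=\tilde O(T^{-\gamma/8})$.

Appendix A interprets (3) and proves Corollary 1. The theorems are proved in Appendix B.

## 4 Discussion and Future Work

Our results determine the worst-case value of a chain of intermediate cuts. They leave three questions open.

**Steep budgets:** When an intermediate budget exceeds $T^2$, Theorem 1 still holds but can be loose. We do not know the minimax rate there.

**Crossing cuts:** Theorem 1 applies to any chain of cuts in any graph. Theorem 2 assumes that the Markov property of that chain is the only structure available. A sparse graph has further independences, which may allow smaller regret.

**Gaps and follow-up:** Our bounds do not adapt to the gaps. They also use the learner's freedom to choose which runs to follow, and we make no claim for protocols that forbid this.

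## A Interpretation of the Theoretical Results

**One cut.** If only cut $j$ is used, (3) is the largest of three terms:

- $C_j/T$, the importance sampling variance at the cut;
- $C_0/m$, the first-order error of estimating its distributions;
- $C_0\min(1,d_j/m)/T$, the variance added by noise in the estimated weights.

The third term is absent from asymptotic efficiency bounds. Theorem 2 shows that no method avoids it.

**Which cuts matter.** Suppose $d_{j'}\le d_j$ for some $j'>j\ge1$. Then $D_{j-1}=D_j$, so term $j$ in (3) is dominated by term $j-1$. Deleting cut $j$ changes no other term. Hence only the successive bottlenecks matter, that is, the cuts narrower than all later ones.

**Proof of Corollary 1.** Take $m=2T^{2L}$, $C_\ell=2T^{L-\ell}$, $K=C_0$ and $d_\ell=m/T^{L-\ell+1}$. Then $C_\ell\min(1,D_\ell/m)=2$ for all $\ell$, so $\sigma^2=2/T$.

Now delete some cuts, including cut $j$, and let $\ell<j$ be the last retained cut before it. Every retained cut after $\ell$ has size bound at least $m/T^{L-j}$. Term $\ell$ of (3) is therefore at least $C_\ell T^{j-L}/T\ge2$. Theorems 1 and 2 finish the proof. ∎

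## B Proofs

In B.1–B.3 we study one sweep, and $n_\ell,q,\sigma$ refer to its budgets. Write $P^\ell(s)=(P_k^\ell(s))_{k\in\mathcal R}$, and let $\|\cdot\|$ be the $L^2$ norm of a random variable. For $u\ge0$ we often use
$$|u|^2\le\bar u\,\max_ku_k.\tag{4}$$

Let $\eta_\ell(s)$ be the total weight of the runs arriving in state $s$ at cut $\ell$. Let $G_\ell=\sum_s|\eta_\ell(s)|$, which equals $\sum_i|a_i|$ after pooling. Let $\mathcal D$ be the set of the $q-1$ cuts at which thinning occurs, and put
$$\theta(\ell,j)=\sum_{t\in\mathcal D,\ \ell\le t<j}\frac{2\,\mathbb EG_t^2}{n_{t+1}},\qquad\Theta=\frac{C_0}{n_1}+\theta(0,L+1).$$

### B.1 Variance of Pooled Weights

If $p_i<1$ at cut $t$, then $|a_i|/p_i\le2G_t/n_{t+1}$. Hence
$$\sum_i|a_i|^2(1/p_i-1)\le2G_t^2/n_{t+1}.\tag{5}$$
Initially $\bar a_i=1/n_1$, and thinning gives $\bar a_i/p_i\le\max\{\bar a_i,\,2\sum_{i'}\bar a_{i'}/n_{t+1}\}$. By induction, the runs that reach cut $\ell$ after $s$ thinnings satisfy
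$$\bar a_i\le2^s/n_\ell.\tag{6}$$

**Lemma 1.** Let $1\le\ell<j\le L$, and let $\mathcal F$ be the history through the pooling at cut $\ell$. Take $\mathcal F$-measurable vectors $0\le c_i\le a_i$. Carry them forward with the same pooling and the same factors $B_i/p_i$ as the $a_i$. Let $\gamma_j(z)$ be their total on arrival in state $z$ of cut $j$. Then $\mathbb E[\gamma_j\mid\mathcal F]=\gamma_\ell M_{\ell+1}\cdots M_j$, and

(a) $\ \mathbb E\sum_z|\gamma_j(z)-\mathbb E[\gamma_j(z)\mid\mathcal F]|^2\le\mathbb E\sum_i|c_i|^2+\theta(\ell,j)$;

(b) $\ \big\|\sum_z|\gamma_j(z)|\big\|\le\big\|\sum_i|c_i|\big\|+\sqrt{\theta(\ell,j)}$.

For the full weights and $1\le j\le L$,

(c) $\ \mathbb E\sum_z|\eta_j(z)-P^j(z)|^2\le C_0/n_1+\theta(0,j)$, and $\ \mathbb E\operatorname{avg}_k(Z_k-1)^2\le\Theta$.

*Proof.* The inequalities $0\le c_i\le a_i$ persist. Fix $k$ and a bounded function $g\ge0$ of $S_j$. Let $g_i$ and $h_i$ be the mean and variance of $g(S_j)$ given the current state of run $i$. The sum $X=\sum_ic_{ik}g_i$ is a martingale, which gives the conditional mean.

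Consider the potential $\Psi=X^2+\sum_ic_{ik}^2h_i$.

- Advancing preserves its expectation, by the law of total variance.
- Pooling preserves $X$ and, by convexity, does not increase the second sum.
- Thinning increases its expectation by at most $\sum_ic_{ik}^2(1/p_i-1)(g_i^2+h_i)$, because the $B_i$ have nonpositive covariances.

At cut $j$ we have $\Psi=X^2$. Now take $g=\mathbf 1_z$ and sum over $z$. For each run, the numbers $g_i^2+h_i$ sum to $1$. Averaging over $k$ and using (5) proves (a).

For (c), the initial runs are independent, so initially $\mathbb E\Psi-(\mathbb EX)^2\le\mathbb E\sum_ia_{ik}^2(g_i^2+h_i)$. By (4), the initial weights satisfy
$$\mathbb E\sum_i|a_i|^2=\frac1{n_1}\sum_s\frac{|P^0(s)|^2}{\bar P^0(s)}\le\frac{C_0}{n_1}.\tag{7}$$
The same argument now gives the first claim. Taking $g\equiv1$ at cut $L+1$ gives the second.

For (b), advancing and pooling do not increase $\sum_i|c_i|$. Thinning adds a martingale difference whose conditional variance is bounded by (5). ∎

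### B.2 Overlap of the Estimated Distributions

We measure how far the estimate overshoots the truth. Put $e_0=0$ and, for $j\ge1$,
$$e_j=\Big\|\sum_z\big|(\eta_j(z)-P^j(z))_+\big|\Big\|.$$
By (4) and Cauchy–Schwarz, $\sum_z|P^j(z)|\le\sqrt{C_j}$. Therefore
$$\|G_j\|\le\sqrt{C_j}+e_j.\tag{8}$$

**Lemma 2.** If $0\le\ell<j\le L$ and $s$ thinnings precede cut $j$, then
$$e_j\le e_\ell+2\sqrt{\min(d_j,n_j)\big(2^sC_\ell/n_{\ell+1}+\theta(\ell,j)\big)}.$$

*Proof.* Let $\ell\ge1$. For a run in a state $y$ occupied by $N(y)$ runs, put
$$c_i=\min\{\eta_\ell(y),P^\ell(y)\}/N(y),\qquad c_i'=a_i-c_i,$$
with the minimum taken coordinatewise. Then $\|\sum_i|c_i'|\|=e_\ell$. By (4) and (6),
$$\sum_i|c_i|^2\le\frac{2^s}{n_\ell}\sum_y\max_kP_k^\ell(y)\le\frac{2^sC_\ell}{n_{\ell+1}}.$$

Carry both parts forward, obtaining $\eta_j=\gamma_j+\gamma_j'$. Since $\gamma_\ell\le P^\ell$, we have $\mathbb E[\gamma_j\mid\mathcal F]\le P^j$. Thus
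$$(\eta_j-P^j)_+\le\gamma_j'+(\gamma_j-\mathbb E[\gamma_j\mid\mathcal F])_+ .$$
Bound the first term by Lemma 1(b). The second vanishes outside the occupied states, of which there are at most $\min(d_j,n_j)$. Bound it by Cauchy–Schwarz and Lemma 1(a). For $\ell=0$, use Cauchy–Schwarz and Lemma 1(c) directly. ∎

**Lemma 3.** Let $\Omega=64(1+\log_2n_1)^2$. Then $\Theta\le5\Omega^{q-1}\sigma^2$.

*Proof.* Let $A(\ell,j)$ be the expression for $\sigma_\ell^2$ in (1) with the product stopped at $j$. It is nondecreasing in $j$. Define
$$\Gamma_j=\max\Big\{C_j,\ \max_{\ell<j}A(\ell,j-1)D_{\ell,j}\Big\}.$$
We claim that
$$\Gamma_t/n_{t+1}\le\sigma^2\quad(t\le L),\qquad\Gamma_tD_{t,j}/n_{t+1}\le\Gamma_j\quad(t<j\le L).\tag{9}$$
The first inequality is immediate. So is the second when $\Gamma_t=C_t$, as $C_t/n_{t+1}=A(t,t)$. Otherwise $\Gamma_t=A(\ell,t-1)D_{\ell,t}$ for some $\ell<t$. Since $D_{t,j}\le n_{t+1}$ and $\min(D_{\ell,t},D_{t,j})=D_{\ell,j}$,
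$$D_{\ell,t}D_{t,j}/n_{t+1}\le D_{\ell,j}\max\{1,D_{\ell,t}/n_{t+1}\}.$$
Hence $\Gamma_tD_{t,j}/n_{t+1}\le A(\ell,t)D_{\ell,j}\le\Gamma_j$, which proves (9).

We show by induction on $s$ that the $(s+1)$-th element $j$ of $\mathcal D$ has $\mathbb EG_j^2\le\Omega^{s+1}\Gamma_j$. Set $b_0=0$. Given $b_i<j$, let $b_{i+1}$ be the last $b\in(b_i,j]$ with $\min(d_b,n_b)\le2D_{b_i,j}$. The value $D_{b_i,j}$ more than doubles at each step that does not reach $j$. So $j$ is reached in $u\le1+\log_2n_1$ steps.

Apply Lemma 2 to each pair $(b_i,b_{i+1})$. For $b_i\le t<b_{i+1}$ we have $\min(d_{b_{i+1}},n_{b_{i+1}})\le2D_{t,j}$. By (9) and the induction hypothesis, the quantity under the square root is at most
$$\Big(2^{s+1}+4\sum_{s'=1}^s\Omega^{s'}\Big)\Gamma_j\le10\,\Omega^s\Gamma_j .$$
Now (8) gives $\|G_j\|\le(1+2u\sqrt{10\Omega^s})\sqrt{\Gamma_j}\le8u\sqrt{\Omega^s\Gamma_j}$, which completes the induction.

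Finally, (9) gives $\Theta\le(1+2\sum_{s=1}^{q-1}\Omega^s)\sigma^2\le5\Omega^{q-1}\sigma^2$. ∎

### B.3 Confidence Intervals

**Lemma 4.** The interval for arm $k$ misses $\mu_k$ with probability at most $2n_1e^{-x}$. The widths $\omega_k$ satisfy $\mathbb E\operatorname{avg}_k\omega_k^2\le150\,xq\,\Theta$.

*Proof.* Fix $k$ and $\lambda>0$, and let $g$ be $Y$ or $1-Y$. Let $g_i\in[0,1]$ be its mean given the current state of run $i$, and let $X=\sum_ia_{ik}g_i$. We show that at the end of the sweep
$$\mathbb E\exp\big(\lambda(X-\mathbb E_kg)-\lambda^2v_k\big)\le1.\tag{10}$$

*Thinning.* Put $y_i=\lambda a_{ik}g_i/p_i\ge0$, and let primes denote values after thinning. The inequality $e^{y-y^2/2}\le1+y$ for $y\ge0$, together with (2), gives conditionally
$$\mathbb E\exp\Big(\lambda X'-\frac{\lambda^2}2\sum_ia_{ik}'^2\Big)\le\mathbb E\prod_i(1+y_iB_i)\le\prod_i(1+y_ip_i)\le e^{\lambda X}.$$
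By independence, the initial draw satisfies the same bound with $\mathbb E_kg$ in place of $X$.

*Between thinnings.* Consider a stretch without thinning that ends at cut $t$. Define
$$\psi_i(a)=\log\mathbb E\big[\exp(\lambda a\,\mathbb E[g\mid S_t])\ \big|\ \text{current state of run }i\big].$$
Advancing preserves the expectation of $\exp\sum_i\psi_i(a_{ik})$. Pooling does not increase this quantity, because $\psi_i$ is convex and is shared by the pooled runs. At the end of the stretch it equals $e^{\lambda X}$. At the start it is at most $\exp(\lambda X+\lambda^2\sum_ia_{ik}^2/8)$, by Hoeffding's lemma.

Chaining these bounds proves (10). By Markov's inequality and a union bound over $\lambda$ and $g$, we have
$$\hat\mu_k\le\mu_k+\rho_k,\qquad Z_k-\hat\mu_k\le1-\mu_k+\rho_k$$
except with probability $2n_1e^{-x}$. This is the first claim.

Let $w=v_k+1/n_1$. If $xw\le1$, then $\lambda=\lceil\sqrt{x/w}\rceil$ is admissible and gives $\rho_k\le3\sqrt{xw}$. Otherwise $\omega_k\le1\le\sqrt{xw}$. In both cases
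$$\omega_k\le|1-Z_k|+6\sqrt{xw}.$$
By (5) and (7), $\mathbb E\sum_i|a_i|^2\le\Theta$ at all times, so $\mathbb E\operatorname{avg}_kv_k\le q\Theta$. Lemma 1(c) and $1/n_1\le\Theta$ give the second claim. ∎

### B.4 Putting It Together: Proof of Theorem 1

We return to the original budgets. If $T<\Phi$, then $\sigma^2\ge C_L/T>1/\Phi$ and the claim is trivial.

Otherwise each sweep has budgets at least $n_\ell/(2\Phi)$. In (1), this changes only the leading factor and the at most $q-1$ factors with $n_{j+1}<n_j$, since the others equal $1$. So a sweep has effective variance at most $(2\Phi)^q\sigma^2$.

At most $2K$ intervals are computed. By Lemma 4, all are valid except with probability $1/n_1\le\sigma$. When they are valid, the regret is at most the recorded width of the best arm.

In each sweep, at least half of the widths are as large as the largest retired one. That width therefore has square at most $2\operatorname{avg}_k\omega_k^2$. Summing over sweeps and using Lemmas 3 and 4 bounds the regret by
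$$\sigma+\big(1500\,\Phi xq\,\Omega^{q-1}(2\Phi)^q\big)^{1/2}\sigma\le(c\log(Kn_1))^{3q/2}\sigma.\qquad∎$$

### B.5 The Lower Bound: Proof of Theorem 2

Fix $\ell$ and let $\kappa=\lfloor C_\ell\rfloor$. The *colour* of arm $k$ is $k\bmod\kappa$. In our instances, $S_0=\dots=S_\ell$ is the colour of the chosen arm, which respects the profile. From now on $k$ denotes a colour.

**Step 1: a basic bound.** Let $S_{\ell+1}$ be a coin that is copied down to $Y$. Compare the model in which all coins are fair with the model in which colour $k$ has mean $(1+\epsilon)/2$, where $\epsilon=\frac14\min\{1,\sqrt{\kappa/n_{\ell+1}}\}$. Averaged over $k$, the KL divergence from the first to the second is at most $\epsilon^2n_{\ell+1}/\kappa$. By Pinsker's inequality, the average error probability is at least $1/4$. Thus, for every $\ell$,
$$r^*\ge\tfrac1{32}\min\big\{1,\sqrt{\lfloor C_\ell\rfloor/n_{\ell+1}}\big\}.\tag{11}$$

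**Step 2: parameters.** Now choose $\ell$ with $\sigma_\ell=\sigma$. Let $j_1<\dots<j_J$ be the cuts $j\in(\ell,L]$ with $D_{\ell,j}\ge2n_{j+1}$, and let $j_0=\ell$. Put
$$m_i=n_{j_{i-1}+1}\quad(i\le J+1),\qquad H_i=\lfloor D_{\ell,j_i}/2\rfloor\quad(i\le J),\qquad H_{J+1}=1.$$
Then $m_i/2\ge H_i\ge m_{i+1}\ge T$ for $i\le J$. Consequently $J\le\min\{q-1,\log_2n_1\}$ and $\sum_{i\le J}H_i\le n_1$. If $J\ge2$, then $m_2<n_1$, so the hypothesis gives $H_2\le T^2$.

Define
$$\tau=\frac\kappa{m_1}\prod_{i=1}^J\frac{H_i}{m_{i+1}},\qquad\Lambda=\lceil100\log_2(Kn_1)\rceil,\qquad\epsilon^2=\frac{\min\{1,\tau\}}{\Lambda^{3J+2}}.$$
Comparing factors in (1) gives $\tau\ge3^{-q}\sigma^2$. It therefore suffices to prove $r^*\ge\epsilon/(32\sqrt\Lambda)$. This follows from (11) if $J=0$, and from (11) at cut $L$ if $\epsilon^2T<\Lambda$. So assume that $J\ge1$ and $\epsilon^2T\ge\Lambda$.

Let $F_0=1$, $F_i=\prod_{u\le i}(\Lambda m_u/H_u)$ and $N_i=\Lambda m_iF_{i-1}/\kappa$. Then
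$$N_i=\frac{H_iF_i}\kappa\ \ (i\le J),\qquad N_{J+1}=\frac{\Lambda^{J+1}}\tau,\qquad\frac{F_J}\kappa\le\frac{\Lambda^J}{\tau T}\le1.\tag{12}$$

**Step 3: the instance.** For $i\le J$, draw independent uniform maps $h_i:[H_i]\to[H_{i+1}]$ and $s_i:[H_i]\to\{\pm1\}$. Set $s_{J+1}=1$. For each colour, draw independent signs $\zeta_k(y)$, $y\in[H_1]$. Under the law $\mathbb P_\emptyset$ all these signs are fair. Under $\mathbb P_k$, those of colour $k$ have mean $\epsilon$.

The kernels are as follows.

- $M_{\ell+1}$ maps colour $k$ to $(y,\,s_1(y)\zeta_k(y))$, with $y$ uniform in $[H_1]$.
- $M_{j_i+1}$ maps $(y,b)$ to $(h_i(y),\,b\,s_i(y)s_{i+1}(h_i(y)))$.
- All other kernels copy the state. The final sign $b$ is reported as $Y=(1+b)/2$.

The cuts in $(j_{i-1},j_i]$ take $2H_i\le D_{\ell,j_i}$ values, and those after $j_J$ take two. The first coordinate has the same law under all arms, so the spreads after $\ell$ are at most $2$. Every realization thus has the given profile.

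The signs $s_i$ cancel along a run, so $\mu_k=\frac12+\frac12\operatorname{avg}_y\zeta_k(y)$. We have $H_1\epsilon^2\ge\Lambda$. By Hoeffding's inequality, under $\mathbb P_k$ colour $k$ beats all others by $\epsilon/6$, except with probability $\kappa e^{-\Lambda/18}\le0.05$.

**Step 4: the forest.** We record the learner's observations in a forest. Level $i\ge1$ has vertex set $[H_i]$, and the single vertex at level $J+1$ is the *ground*.

- A step of type $1$ is a draw from $M_{\ell+1}$. It creates a coloured *sample* at level $0$ and attaches it to a vertex at level $1$.
- A step of type $i+1$ is a first query to $M_{j_i+1}$ at some $y$. It attaches the tree rooted at $y$ to $h_i(y)$. Further queries at $y$ reveal nothing.

There are at most $m_i$ steps of type $i$. We reveal first the landing vertex of a step and then its sign, which is $s_1(y)\zeta_k(y)$ or $s_i(y)s_{i+1}(h_i(y))$. Under every law, the landing vertex is uniform given the past.

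Fix $k$, and call a step *loaded* if the tree it attaches contains a sample of colour $k$. *Stop for $k$*, before revealing the sign, as soon as a landing violates one of these conditions:

(i) each vertex at level $1\le i\le J$ has at most $\Lambda m_i/H_i$ children;

(ii) for each $1\le i\le J+1$, at most $N_i$ samples of colour $k$ have an ancestor at level $i$;

(iii) each vertex at level $1\le i\le J$ has at most $\Lambda^i$ samples of colour $k$ below it.

Under (i), the subtree of a level-$i$ vertex has at most $F_i/F_u$ vertices at level $u$. Under (ii), there have been at most $N_u$ loaded steps of type $u$. Call a loaded step of type $u$ *early* if it is among the first $\lfloor N_u\rfloor$ such steps and is taken before stopping.

We claim that the $\mathbb P_\emptyset$-probability of stopping for $k$, averaged over $k$, is at most $0.02$. We use the fact that $\mathbb E2^X\le e^a$ if $X$ counts events whose conditional probabilities sum to at most $a$.

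By this fact and a union bound, (i) ever fails with probability at most $en_12^{-\Lambda}$.

If (i) always holds, at most $m_iF_{i-1}$ samples have an ancestor at level $i$. Hence (ii) fails for at most a fraction $(J+1)/\Lambda\le0.01$ of the colours.

For (iii), fix a vertex at level $i$ and count the early steps that land in its subtree. By (12), their conditional probabilities sum to at most
$$\sum_{u\le i}\frac{N_uF_i}{F_uH_u}=\frac{iF_i}\kappa\le J.$$
So all these counts are at most $\Lambda$, except with probability $n_1e^J2^{-\Lambda}$. In that case, induction on the level shows that (iii) holds as long as (i) and (ii) do. Adding the three bounds proves the claim.

**Step 5: information.** Under $\mathbb P_\emptyset$, every sign not seen before is fair given the past.

Under $\mathbb P_k$, the revealed signs determine all values $s_i(y)$ in a tree from the value at its root. The likelihood factorizes over trees, so these root values are conditionally independent. In an ungrounded tree with $a$ samples of colour $k$, the root value has conditional mean at most $\tanh(a\operatorname{artanh}\epsilon)\le a\epsilon$ in absolute value.

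It follows that a new sign can be biased only at a loaded step, and only in two cases.

*The step lands in the grounded tree.* By (iii), the bias is at most $\Lambda^J\epsilon$. By (ii), at most $N_{J+1}$ such signs are revealed.

*The step lands in an ungrounded tree containing colour $k$.* The bias is at most $\Lambda^{2J}\epsilon^2$. Let $i$ be the level of that tree's root. If $i=1$, the sign has been seen before, so we may assume $i\ge2$. There are at most $N_i$ such trees, and an early step of type $u\le i$ hits one with probability at most $N_iF_i/(F_uH_u)$. By (12), the expected number of these signs is at most
$$\sum_{i=2}^J\sum_{u\le i}\frac{N_uN_iF_i}{F_uH_u}\le\sum_{i=2}^J JH_i\Big(\frac{F_i}\kappa\Big)^2\le\frac{J^2\Lambda^{2J}}{\tau^2}.$$
The last inequality is the only place where $H_2\le T^2$ is used.

A sign with mean $\beta$ has KL divergence at most $\beta^2$ from a fair sign. By the chain rule, the transcripts stopped for $k$ satisfy
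$$\mathrm{KL}(\mathbb P_k\|\mathbb P_\emptyset)\le\frac{\Lambda^{3J+1}\epsilon^2}\tau+\frac{J^2\Lambda^{6J}\epsilon^4}{\tau^2}\le\frac2\Lambda.$$
Their total variation distance is therefore at most $0.1$.

**Step 6: conclusion.** Consider the event that there is no stop for $k$ and the output has a colour other than $k$. Averaged over $k$, its probability is at least $0.48$ under $\mathbb P_\emptyset$, hence at least $0.38$ under $\mathbb P_k$. By Step 3, the Bayes regret is at least $0.33\,\epsilon/6\ge\epsilon/20$. ∎

### B.6 Beyond the Threshold: Proof of Theorem 3

Let $D=\lceil T^{2+\gamma}\rceil$, and take
$$K=C_0=D^2T,\quad C_1=C_2=2,\quad d_1=K^{10},\quad n_1=D^2d_1,\quad d_2=n_2=D .$$
Then $\sigma_0^2=1$. Let $\epsilon=T^{-\gamma/8}$, with $T$ large. We write *w.h.p.* when the failure probability can be made smaller than any fixed negative power of $T$.

We replace the sweep in Algorithm 2. Using a fraction $1/\Phi$ of the budgets, the new procedure returns intervals that w.h.p. are all valid and have width $\tilde O(\epsilon)$ for at least half of $\mathcal R$. As in B.4, this proves the theorem. Let $K'=|\mathcal R|$.

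**Step 1: blocks.** Advance $n'=\lfloor n_1/\Phi\rfloor$ runs with uniform arms to cut $1$. Without looking at the arms, group runs in the same state into blocks of size $b=\lfloor\epsilon n'/d_1\rfloor$. Then $D/\epsilon^2\le b\le K$, at most $\epsilon n'$ runs are left over, and there are at least $K^{10}$ blocks.

For a block $i$, let $W^0_k(i)$ be $K'/b$ times its number of runs of arm $k$. Let $W_k=\min\{W_k^0,H\}$ with $H=T/\epsilon^2$. Write $\mathbb E_I$ for the average over a uniform block $I$, and put $\nu_k=\mathbb E_IW_k$.

Given the states, the blocks are independent. In a block with state $y$, the arms are i.i.d. with probabilities $w_k/K'$, where $w_k=P^1_k(y)/\bar P^1(y)$. Every average over runs or blocks below has at least $K^{10}$ terms, each bounded by $K^2$. By Hoeffding's inequality, it is w.h.p. within $\tilde O(K^{-3})$ of its mean (for blocks, its mean given the states). In particular, w.h.p.,
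$$\mathbb E_Iw_k\le2,\qquad\mathbb E_I\max_kw_k\le3,\qquad1-\bar\nu\le\frac{\mathbb E_I|W^0|^2}H\le\frac{4+K'/b}H=\tilde O(\epsilon).$$

Let $f(y)=\mathbb E[Y\mid S_1=y]$. Clipping and discarding runs only remove weight. So for $g\in\{f,1-f,1\}$, w.h.p.,
$$\mathbb E_I[W_kg]\le\frac{\mathbb E_kg+\epsilon}{1-\epsilon}\le\mathbb E_kg+3\epsilon .$$
Hence
$$|\mu_k-\mathbb E_I[W_kf]|\le|1-\nu_k|+3\epsilon,\qquad\operatorname{avg}_k|1-\nu_k|=\tilde O(\epsilon).\tag{13}$$

**Step 2: denoising.** Find vectors $u(i)\in[0,H]^{\mathcal R}$ such that
$$\mathbb E_I|u|^2\le3,\qquad\mathbb E_I[(W-u)(W-u)^\top]\preceq(3K'/b)\,\mathrm{Id}.\tag{14}$$
W.h.p. the conditional mean of $W(i)$ given the states is a solution. It lies between $0$ and $w$, which gives the first condition by (4). For the second, the Efron–Stein inequality bounds the conditional variance of $\sum_k\alpha_kW_k(i)$ by $(K'/b)\sum_k\alpha_k^2w_k$. The matrix in (14) therefore has conditional mean at most $(2K'/b)\,\mathrm{Id}$. Its fluctuation has operator norm $\tilde O(K'K^{-3})\le K'/b$.

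**Step 3: testing the bias.** Choose a uniform block $I$ and advance one of its unused runs. Since $b\ge n_2$, repeating this gives i.i.d. copies of $(I,S_2,Y)$, conditionally on Steps 1 and 2.

Take $n=\lfloor D/\log^3T\rfloor$ copies of $S_2$, and let $\pi(z)=(1+\#\{\text{copies equal to }z\})/n$. Then $\pi\ge1/n$ and $\sum_z\pi(z)=\tilde O(1)$. By a Chernoff bound, w.h.p. $\mathbb P(S_2=z)=\tilde O(\pi(z))$ for all $z$.

Put $\Delta_k=W_k(I)-u_k(I)$, and define
$$\beta_k(z)=\mathbb E[\Delta_k\mathbf 1\{S_2=z\}],\qquad\chi_k=\sum_z\beta_k(z)^2/\pi(z).$$
By (14) and Cauchy–Schwarz, $\sum_k\beta_k(z)^2\le(3K'/b)\,\mathbb P(S_2=z)$. Also $\mathbb E[Y\mid I,S_2]$ depends only on $S_2$. Thus
$$\operatorname{avg}_k\chi_k\le3n/b\le3\epsilon^2,\qquad|\mathbb E[\Delta_kY]|\le\sum_z|\beta_k(z)|=\tilde O(\sqrt{\chi_k}).\tag{15}$$

Take two fresh samples of size $n$. Let $U_k$ be the average of $\Delta_k\Delta_k'\mathbf 1\{S_2=S_2'\}/\pi(S_2)$ over the $n^2$ cross pairs. Its mean is $\chi_k$. The variance formula for two-sample $U$-statistics gives $\operatorname{Var}U_k\le2\xi\chi_k+\xi^2$, where
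$$\xi^2=\sum_z\Big(\frac{\mathbb E[\Delta_k^2\mathbf 1\{S_2=z\}]}{n\pi(z)}\Big)^2.$$
Since $\Delta_k^2\le H(W_k+u_k)$, the numerator is at most
$$H\Big(|\beta_k(z)|+2\sqrt{\mathbb P(S_2=z)\,\mathbb E[u_k^2\mathbf 1\{S_2=z\}]}\Big).$$
Therefore $\xi^2=\tilde O(H^2/n)(\chi_k+\mathbb E_Iu_k^2)$, and $H^2/n=\tilde O(\epsilon^4)$.

Call $k$ *regular* if $\mathbb E_Iu_k^2\le24$, which the learner can check. For such an arm, $\xi=\tilde O(\epsilon^2)(1+\chi_k)$. Chebyshev's inequality gives
$$|U_k-\chi_k|\le\chi_k/2+\tilde O(\epsilon^2)$$
with probability at least $3/4$. The median $\hat U_k$ of $O(\log T)$ repetitions satisfies this bound w.h.p. All arms use the same samples, which number $o(D/\Phi)$.

**Step 4: intervals.** Observe $Y$ on $\lfloor T/\Phi\rfloor$ further copies. For each regular arm, the median of means estimates $\mathbb E[u_kY]$ within $\tilde O(T^{-1/2})$ w.h.p. By (13) and (15), this estimate is w.h.p. within
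$$|1-\nu_k|+\tilde O\Big(\epsilon+\sqrt{(\hat U_k)_+}\Big)$$
of $\mu_k$. Use this computable radius for regular arms, and the interval $[0,1]$ for the others.

Apply Markov's inequality over $k$ to (13), (14) and (15). At least $5/8$ of the arms are regular and have both $|1-\nu_k|=\tilde O(\epsilon)$ and $\chi_k\le24\epsilon^2$. Their intervals have width $\tilde O(\epsilon)$, as required. ∎
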